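\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm, amsmath, amssymb, mathtools, bbm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\bA{\mathbb{A}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bX{\mathbb{X}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\dif}{\mathrm{d}}

\begin{document}

\title{A Short Convergence Proof for Distributional Risk Averse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the finite sample theorem of Cheng, Jaimungal and Martin on learning a risk averse Markov decision process from one trajectory. The probabilistic part uses a single exponential supermartingale, which stands still between visits to a state-action pair and loses a fixed fraction of its mean at each visit. The exploration condition then forces its mean to decay geometrically. No lower bound on the number of visits and no estimate of individual transition probabilities is needed, and the only quoted result is Hoeffding's lemma. We obtain the original error bound under the original assumptions, with a smaller failure probability. The proof also bypasses a step of the original argument in which a factor of the order of the number of states is missing.
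\end{abstract}

\section{Introduction}
In a risk averse Markov decision process (MDP), a policy is judged by a risk measure of its costs. \cite{Ruszczynski} builds such criteria by nesting one-step risk mappings and derives their dynamic programming principle (DPP). \cite{CJ} treats mappings of Kusuoka type (cf. \cite{Kusuoka}) that also penalize the randomness of a randomized action. For that problem, Cheng, Jaimungal and Martin \cite{CJM} propose a learning method based on an auxiliary function, the $g$-value. Their main result \cite[Theorem III.2]{CJM} bounds the error of every iterate, with high probability, when the data come from a single exploring trajectory.

This paper concerns the proof of that theorem. The argument in \cite{CJM} estimates each entry of the transition matrix. It splits the failure event according to whether the number of visits reaches a threshold, applies Azuma's inequality to a submartingale and to a martingale, tunes the threshold, and passes the entrywise errors through the Bellman operator. We know of no other proof of the theorem.

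Related bounds are available for independent samples from a generative model. \cite{Deng} treats iterated conditional value-at-risk. \cite{MT}, the closest to our deterministic step, treats recursive optimized certainty equivalents. It reduces the error to a supremum over a scalar parameter, which it controls with a grid and a union bound. However, these results cover neither data from one trajectory nor risk aversion towards randomized actions. For trajectory data, \cite{Banerjee} estimates the transition matrices of a controlled chain, again by controlling the visit counts.

We replace the two-stage estimate of \cite{CJM} with one inequality, \eqref{eq:Window}, in which the exploration condition acts directly on an exponential supermartingale. The case split, the threshold and the separate process for the visits all disappear. We apply this inequality at the optimal value function only, and we average over the scalar parameter, so no grid is needed either. The outcome is Theorem \ref{thm:main}, which contains \cite[Theorem III.2]{CJM}. Section \ref{sec:Example} shows that the entrywise estimate we avoid is incorrect as stated in \cite{CJM}.

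Several ingredients are classical. Using the contraction of the empirical Bellman operator, so that sampling error matters only at the true value function, is standard for generative models (cf. \cite{Azar}, \cite[Chapter 2]{AJKS}); risk averse versions appear in \cite{Deng} and \cite{MT}. Controlling risk estimates by the $L^1$ distance between distribution functions is the approach of \cite{PB}. Exponential supermartingales are surveyed in \cite{Howard}, and drift inequalities for exponential moments appear in \cite{Hajek}. Our contribution is the use of \eqref{eq:Window} to combine these ingredients without counting visits.

\section{Preliminaries}
We recall the setting of \cite{CJM}. Throughout, $\|\cdot\|_\infty$ is the supremum norm over all arguments of a function.

\subsection{Markov decision process}
The state space $\bX$ and the action space $\bA$ are finite, and $\cP(\bA)$ is the set of probability vectors on $\bA$. Action $k$ moves the state from $i$ to $j$ with probability $T^k_{ij}$, at a cost $C(i,k,j)\in[0,c_{\max}]$. The discount factor is $\gamma\in(0,1)$. We write $(X_t,A_t)_{t\ge1}$ for the state-action process under the exploration policy, and $\cF_t:=\sigma(X_1,A_1,\dots,X_t,A_t)$. Thus
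\begin{align}\label{eq:Markov}
\bP(X_{t+1}=j\,|\,\cF_t)=T^{A_t}_{X_tj}.
\end{align}
We set
\begin{align*}
H:=\frac{c_{\max}}{1-\gamma},\qquad \cV:=\{v:\bX\to[0,H]\}.
\end{align*}
If $v\in\cV$, then $C(i,k,j)+\gamma v(j)\in[0,H]$.

\subsection{Risk averse dynamic programming}
Risk preferences are given by a nonempty set $\cM$ of discrete probability measures on $(0,1]$. The associated Bellman operator is
\begin{multline}\label{eq:DefS}
Sv(i):=\inf_{\lambda\in\cP(\bA)}\sup_{\mu\in\cM}\int\inf_{q\in\bR}\bigg\{q+\xi^{-1}\sum_{k\in\bA}\lambda_k\\
\sum_{j\in\bX}T^k_{ij}\big(C(i,k,j)+\gamma v(j)-q\big)_+\bigg\}\,\mu(\dif\xi).
\end{multline}
By Lemma \ref{lem:Contraction} below, $S$ is a contraction that preserves $\cV$. It therefore has a unique fixed point $v^*$, and $v^*\in\cV$. The DPP of \cite{CJ} identifies $v^*$ as the optimal value of the nested risk criterion. We use only the equation $v^*=Sv^*$.

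\section{Convergence of the distributional method}
In this section, we put the method of \cite{CJM} in operator form and state the convergence result.

\subsection{$g$-value}
For $v\in\cV$ and $(i,k,q)\in\bX\times\bA\times[0,H]$, let
\begin{align*}
Gv(i,k,q):=\sum_{j\in\bX}T^k_{ij}\big(C(i,k,j)+\gamma v(j)-q\big)_+.
\end{align*}
The $g$-value of \cite{CJM} is $g(i,\lambda,q)=\sum_k\lambda_kGv^*(i,k,q)$. A bounded function $h$ on $\bX\times\bA\times[0,H]$ is turned into a value function by
\begin{multline*}
\Phi h(i):=\inf_{\lambda\in\cP(\bA)}\sup_{\mu\in\cM}\\
\int\inf_{q\in[0,H]}\bigg\{q+\xi^{-1}\sum_{k\in\bA}\lambda_kh(i,k,q)\bigg\}\,\mu(\dif\xi).
\end{multline*}

\subsection{Theoretical foundation}
The data are the transitions $(X_t,A_t,X_{t+1})$, $1\le t<t_{\max}$, and their costs. The empirical transition probabilities are
\begin{align*}
\hat T^k_{ij}:=\frac{\sum_{t=1}^{t_{\max}-1}\1_{(i,k,j)}(X_t,A_t,X_{t+1})}{\sum_{t=1}^{t_{\max}-1}\1_{(i,k)}(X_t,A_t)}.
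\end{align*}
For an unvisited pair $(i,k)$, let $\hat T^k_{i\cdot}$ be any probability vector. The choice is immaterial, since our proof counts this case as a failure. Replacing $T$ with $\hat T$ in $S$ and $G$ defines $\hat S$ and $\hat G$.

Given $\hat v_n$, the method fits a model $f_\theta(X_t,A_t,q)$ to the targets $(C(X_t,A_t,X_{t+1})+\gamma\hat v_n(X_{t+1})-q)_+$ by least squares. The unconstrained solution of this regression is $\hat G\hat v_n$. The next iterate is obtained by evaluating $\Phi$ at the fitted model, restricted to $q\in[0,H]$. Both steps may be inexact, within the limits set by \cite[Assumption III.1]{CJM}, which we now restate.\footnote{In the first inequality of its condition (iv), \cite{CJM} prints $\hat v(x_{t+1})$ inside a sum over $j$. We read this as $\hat v(j)$, in agreement with the update rule given there.}

\begin{assumption}\label{assump}
There are an integer $\ell\ge1$ and constants $b,\varepsilon_e\in(0,1)$ and $c_{\max},\varepsilon_\theta,\varepsilon_v>0$ such that
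\begin{itemize}
\item[(i)] $0\le C\le c_{\max}$;
\item[(ii)] $\mu([0,b])=0$ for every $\mu\in\cM$;
\item[(iii)] for all $t\ge1$ and $(i,k)\in\bX\times\bA$,
\begin{align*}
\bP\bigg(\sum_{s=t+1}^{t+\ell}\1_{(i,k)}(X_s,A_s)\ge1\,\bigg|\,\cF_t\bigg)>\varepsilon_e;
\end{align*}
\item[(iv)] whatever the data, the update from $\hat v_n\in\cV$ returns $\hat\theta_{n+1}$ and $\hat v_{n+1}\in\cV$ with
\begin{align*}
\|f_{\hat\theta_{n+1}}-\hat G\hat v_n\|_\infty&\le\varepsilon_\theta,\\
\|\hat v_{n+1}-\Phi f_{\hat\theta_{n+1}}\|_\infty&\le\varepsilon_v.
\end{align*}
\end{itemize}
\end{assumption}

The following theorem is proved in the appendix.

\begin{theorem}\label{thm:main}
Let Assumption \ref{assump} hold, let $t_{\max}>\ell$ and $\varepsilon\in(0,1]$, and put $m:=\lfloor\frac{t_{\max}-1}{\ell}\rfloor$. With probability at least
\begin{align}\label{eq:Prob}
1-3|\bX||\bA|\,e^{-\varepsilon^2\varepsilon_em/3},
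\end{align}
the iterates satisfy, for all $\hat v_0\in\cV$ and all $n\ge0$,
\begin{multline}\label{eq:Error}
\|\hat v_n-v^*\|_\infty\le\gamma^n\|\hat v_0-v^*\|_\infty\\
+\frac{b^{-1}c_{\max}\varepsilon}{(1-\gamma)^2}+\frac{b^{-1}\varepsilon_\theta+\varepsilon_v}{1-\gamma}.
\end{multline}
\end{theorem}

\cite[Theorem III.2]{CJM} asserts \eqref{eq:Error} with probability at least
\begin{align*}
1-3|\bX|^2|\bA|\Big(e^{-\varepsilon_e^2m/4}+e^{-\varepsilon^2\varepsilon_e^2m/(8\ell)}\Big).
\end{align*}
This number is smaller than \eqref{eq:Prob} because $\varepsilon_e^2/(8\ell)\le\varepsilon_e/3$. The original theorem thus follows for every choice of the parameters.

By \eqref{eq:Prob}, the failure probability is at most $\delta$ once $m\ge3\varepsilon^{-2}\varepsilon_e^{-1}\log(3|\bX||\bA|/\delta)$. Suppose, as in \cite{CJM}, that $\varepsilon_e$ is proportional to $(|\bX||\bA|)^{-1}$, and keep $\ell,\varepsilon,\delta$ fixed. A trajectory of length of order $|\bX||\bA|\log(|\bX||\bA|)$ then suffices, compared with $|\bX|^2|\bA|^2\log(|\bX|^2|\bA|)$ in \cite{CJM}.

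\section{A numeric example}\label{sec:Example}
This section explains why we do not work with the entries of $\hat T$. It is not used in the proof. \cite[Lemma A.3]{CJM} bounds the contribution of sampling error to one update by
\begin{align}\label{eq:Entrywise}
b^{-1}H\max_{i,k,j}|\hat T^k_{ij}-T^k_{ij}|.
\end{align}
However, the errors in a row can add up. Take $\bX=\{1,2,3,4\}$, a single action, $\cM=\{\delta_1\}$, $b=0.9$, $\gamma=0.1$ and $c_{\max}=1$. Let every transition have probability $1/4$, and let the cost be $1$ if the next state is $1$ or $2$, and $0$ otherwise. Then $S$ is the risk neutral operator and $v^*$ is constant.

With $w=(3,3,1,1)$, an Eulerian circuit that makes $w_iw_j$ transitions from $i$ to $j$ gives data for which every row of $\hat T$ is $w/8$. An exact update from $v^*$ returns $v^*+1/4$, whereas \eqref{eq:Entrywise} equals $25/162<1/4$. So that lemma fails for small $\varepsilon_\theta$ and $\varepsilon_v$. Multiplying \eqref{eq:Entrywise} by $|\bX|$ repairs it, but puts the same factor into the sampling term of \eqref{eq:Error}. Theorem \ref{thm:main} shows that the theorem of \cite{CJM} holds without this loss.

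\onecolumn
\appendices

\section{Proof of Theorem \ref{thm:main}}
We start with the elementary properties of the operators.

\begin{lemma}\label{lem:Contraction}
In the supremum norm, $\Phi$ is $b^{-1}$-Lipschitz, and $S$ and $\hat S$ are $\gamma$-contractions. Both $S$ and $\hat S$ preserve $\cV$, and on $\cV$ we have $S=\Phi G$ and $\hat S=\Phi\hat G$.
\end{lemma}
\begin{proof}
Infima, suprema and averages are $1$-Lipschitz in the supremum norm. This gives the claim for $\Phi$, since $\xi^{-1}\le b^{-1}$ by Assumption \ref{assump} (ii).

Fix $i,\lambda,\xi$, and let $J_v(q)$ be the expression in braces in \eqref{eq:DefS}. With $d=\gamma\|v-v'\|_\infty$ we have $J_v(q+d)\le J_{v'}(q)+d$. Taking infima over $q\in\bR$, and exchanging $v$ and $v'$, gives the contraction. If $v\in\cV$, then $J_v$ has slope $1-\xi^{-1}\le0$ on $(-\infty,0]$, is nonnegative on $[0,H]$, and equals $q$ on $[H,\infty)$. Its infimum may therefore be taken over $[0,H]$, and lies in $[0,H]$. The same argument applies with $\hat T$ in place of $T$.
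\end{proof}

The next lemma is the only probabilistic step. It uses Hoeffding's lemma \cite{Hoeffding}: if $Y$ has mean zero and takes values in an interval of length one, then $\bE e^{aY}\le e^{a^2/8}$ for all $a\in\bR$.

\begin{lemma}\label{lem:Estg}
Fix $(i,k)\in\bX\times\bA$. Let $B$ be the event that $(i,k)$ is not visited before $t_{\max}$, or that $|(\hat Gv^*-Gv^*)(i,k,q)|>\varepsilon H$ for some $q\in[0,H]$. Then $\bP(B)\le3e^{-\varepsilon^2\varepsilon_em/3}$.
\end{lemma}
\begin{proof}
Put $I_s:=\1_{(i,k)}(X_s,A_s)$ and $z(j):=C(i,k,j)+\gamma v^*(j)\in[0,H]$. For $u\in[0,H]$, define the $\cF_t$-measurable variables
\begin{align*}
N_t:=\sum_{s=1}^{t-1}I_s,\qquad
M_t(u):=\sum_{s=1}^{t-1}I_s\Big(\1_{\{z(X_{s+1})>u\}}-\sum_{j\in\bX}T^k_{ij}\1_{\{z(j)>u\}}\Big),\qquad
W^\pm_t(u):=e^{4\varepsilon(\pm M_t(u)-\varepsilon N_t)}.
\end{align*}
Fix $u$ and a sign, and write $W_t$ for $W_t^\pm(u)$. If $I_s=0$, then $W_{s+1}=W_s$. If $I_s=1$, then \eqref{eq:Markov} and Hoeffding's lemma bound $\bE(W_{s+1}/W_s\,|\,\cF_s)$ by $e^{2\varepsilon^2-4\varepsilon^2}\le(1+2\varepsilon^2)^{-1}\le1-\frac23\varepsilon^2$. Hence
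\begin{align}\label{eq:Step}
\bE W_{s+1}\le\bE W_s-\tfrac23\varepsilon^2\,\bE(I_sW_s).
\end{align}
If $(i,k)$ is visited during $t,\dots,t+\ell$, then $W_s=W_t$ at the first such visit $s$. By Assumption \ref{assump} (iii), a visit occurs with probability at least $\varepsilon_e$ given $\cF_t$. Summing \eqref{eq:Step} over these times therefore gives
\begin{align}\label{eq:Window}
\bE W_{t+\ell+1}\le\bE W_t-\tfrac23\varepsilon^2\,\bE\sum_{s=t}^{t+\ell}I_sW_s\le\big(1-\tfrac23\varepsilon^2\varepsilon_e\big)\,\bE W_t.
\end{align}
Starting from $W_1=1$, we can apply \eqref{eq:Window} a total of $\lfloor\frac{t_{\max}-1}{\ell+1}\rfloor\ge\lfloor\frac m2\rfloor\ge\frac{m-1}2$ times without passing $t_{\max}$. As $\bE W_t$ is non-increasing,
\begin{align}\label{eq:Decay}
\bE W^\pm_{t_{\max}}(u)\le e^{-\varepsilon^2\varepsilon_e(m-1)/3}\le\tfrac32\,e^{-\varepsilon^2\varepsilon_em/3}.
\end{align}

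Now take $t=t_{\max}$ and drop this subscript. For $q\in[0,H]$ we have $(z(j)-q)_+=\int_q^H\1_{\{z(j)>u\}}\,\dif u$, and so
\begin{align*}
N\cdot(\hat Gv^*-Gv^*)(i,k,q)=\int_q^HM(u)\,\dif u.
\end{align*}
Thus $\frac1H\int_0^H|M(u)|\,\dif u\ge\varepsilon N$ on $B$; when $N=0$, both sides vanish. Since $e^x\ge1+x$, it follows that on $B$
\begin{align*}
\frac1H\int_0^H\big(W^+(u)+W^-(u)\big)\,\dif u\ge\frac1H\int_0^H\Big(1+4\varepsilon\big(|M(u)|-\varepsilon N\big)\Big)\,\dif u\ge1.
\end{align*}
The left hand side is always nonnegative, and by \eqref{eq:Decay} its mean is at most $3e^{-\varepsilon^2\varepsilon_em/3}$. Markov's inequality gives the claim.
\end{proof}

The theorem now follows from the triangle inequality.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:Estg} and a union bound over $(i,k)$, with probability at least \eqref{eq:Prob} every pair is visited and $\|\hat Gv^*-Gv^*\|_\infty\le\varepsilon H$. This event does not involve the iterates. On it, Lemma \ref{lem:Contraction}, Assumption \ref{assump} (iv) and $v^*=\Phi Gv^*$ give, for every $n\ge0$,
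\begin{align*}
\|\hat v_{n+1}-v^*\|_\infty
&\le\|\hat v_{n+1}-\Phi f_{\hat\theta_{n+1}}\|_\infty+\|\Phi f_{\hat\theta_{n+1}}-\Phi\hat G\hat v_n\|_\infty+\|\hat S\hat v_n-\hat Sv^*\|_\infty+\|\Phi\hat Gv^*-\Phi Gv^*\|_\infty\\
&\le\varepsilon_v+b^{-1}\varepsilon_\theta+\gamma\|\hat v_n-v^*\|_\infty+b^{-1}\varepsilon H.
\end{align*}
Iterating this inequality and substituting $H=c_{\max}/(1-\gamma)$ yields \eqref{eq:Error}.
\end{proof}

\end{document}
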